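# Minimax Regret for Lipschitz Quasi-Convex Losses in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of online optimization with 1-Lipschitz quasi-convex losses on the unit ball of a Hilbert space of dimension $d\le\infty$. If a randomized learner sees each loss in full, the regret over $T$ rounds is $\Theta(\min\{d^{1/4}\sqrt T,\,T^{2/3}\})$. The lower bound uses i.i.d. losses, so stochastic optimization with such samples has sample complexity $\Theta(\min\{\sqrt d/\epsilon^2,\,1/\epsilon^3\})$ for small $\epsilon$. Thus quasi-convexity alone gives dimension-free learning, although it is not preserved by sums.

If the learner sees only the loss value and one normal to the sublevel set per round, the minimax regret is $\Theta(T/\sqrt{\log T})$. This second result is for $d\ge 8\log(2T)$ and for losses that are fixed in advance, bounded on the ball, and Lipschitz and quasi-convex on the whole space.

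The full-information algorithm takes exponential time. Its analysis is modular, and combines Mirror Descent with random step sizes with a chaining theorem that needs only one-sided approximations.

## 1 Introduction

Mirror Descent (MD) has $O(\sqrt T)$ regret on convex Lipschitz losses in any Hilbert space. Joulani, György and Szepesvári [13, 14] isolated what this analysis needs from the losses: one Bregman divergence must be non-negative at the comparator. They observed that the condition covers certain quasi-convex functions. We ask what can be achieved for *all* Lipschitz quasi-convex losses, that is, losses with convex sublevel sets. This class contains clipped convex losses and, more generally, non-decreasing Lipschitz transformations of convex Lipschitz losses.

A single quasi-convex function can be minimized by normalized gradient steps [15, 19]. A sum of such functions, however, can have exponentially many separated local minima. Previous online and stochastic guarantees therefore assume more, for instance that minibatch averages remain locally quasi-convex [12], or that the losses are weakly pseudo-convex with slowly moving minimizers [11]. The alternative is to ignore quasi-convexity. This gives regret $\tilde O(\sqrt{dT})$ [16, 18], and for general Lipschitz losses the dependence on $d$ cannot be removed [8]. Table 1 compares our results with these.

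| Losses | Domain | Feedback | Minimax regret |
|---|---|---|---|
| Convex (known) | Hilbert ball | Gradient or full | $\Theta(\sqrt T)$ |
| Arbitrary (known) | Hilbert ball | Full | $\tilde\Theta(\min\{\sqrt{dT},T\})$ |
| Quasi-convex (Theorem 1) | Hilbert ball | Full | $\Theta(\min\{d^{1/4}\sqrt T,T^{2/3}\})$ |
| Quasi-convex, under Assumption 3 (Theorem 2) | Hilbert ball, $d\ge8\log(2T)$ | Value and normal | $\Theta(T/\sqrt{\log T})$ |
| Quasi-convex (Corollary 2) | $\ell_q$ ball, $2\le q<\infty$ | Full | $\Theta_q(T^{q/(q+1)})$ |

Table 1: Minimax expected regret for 1-Lipschitz losses on unit balls.

The main difficulty is that a normal to a sublevel set is informative about the comparator only in rounds where the comparator does better, and the learner does not know which rounds these are. We let MD guess, by drawing its step sizes at random. At an entropy cost of $O(\eta^{-2})$, this produces trajectories whose losses exceed the comparator's by $O(\eta)$ on average, even when only the positive parts are counted (Theorem 3).

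Aggregating these trajectories at a single accuracy gives regret of order $\eta T+\sqrt T/\eta$, hence $T^{3/4}$. Ordinary chaining does not apply, because a trajectory may be far *better* than the comparator in some rounds, so consecutive scales need not be close. We overcome this by playing every coarse scale with a small probability. When a coarse trajectory beats the comparator, the resulting gain pays for the extra variance (Lemma 1 and Theorem 4). A construction based on parity checks shows that the resulting bound is tight.

Several ingredients have precedents. Building experts by guessing update times is due to Ben-David et al. [3]; Raman et al. [20] give a single-scale version for general losses. Randomized covers were used to remove logarithmic factors in [1, 4]. Algorithmic chaining appears in [6], multiscale entropy regularizers in [5], and second-order loss corrections in [7, 22]. Our full-information lower bound combines Feldman's random-subset losses [9] with the clustering of near-codewords of low-density parity-check codes [2, 10]. To our knowledge, the one-sided chaining theorem and the last three rates in Table 1 are new.

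As in [13], $c_{i:j}$ stands for $\sum_{t=i}^j c_t$. We write $a^+=\max\{a,0\}$ and $\mathcal B_r(y,x)=r(y)-r(x)-\langle\nabla r(x),y-x\rangle$, and set $\operatorname{sign}(0)=1$. Logarithms are natural unless a base is shown.

## 2 Problem setting: online optimization

Let $\mathcal H$ be a real Hilbert space of dimension $d\in\{1,2,\dots,\infty\}$, and let $\mathcal X\subset\mathcal H$ be a non-empty closed convex set of diameter at most $D$. The horizon $T$ is known, and the losses $f_1,\dots,f_T$ are fixed in advance. In round $t$, the learner draws $x_t\in\mathcal X$ and then receives feedback. Its regret against $x^*\in\mathcal X$ is
$$R_T(x^*)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$
Under *full information*, the feedback is the function $f_t$.

In *stochastic optimization*, the $f_t$ are i.i.d. with mean $f$, and the learner outputs a point $\hat x\in\mathcal X$ after seeing all of them. Taking $\hat x=x_\tau$ for a uniformly random round $\tau$ gives
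$$\mathbb E f(\hat x)-f(x^*)=\mathbb E R_T(x^*)/T.\tag{1}$$
We assume that the iterates are measurable, which is automatic for discrete distributions.

**Assumption 1.** *Each $f_t$ is $L$-Lipschitz on $\mathcal X$.*

**Assumption 2.** *For all $t$, all $x\in\mathcal X$ and all $y$ on the segment $[x,x^*]$, we have $f_t(y)\le\max\{f_t(x),f_t(x^*)\}$.*

Quasi-convex losses satisfy Assumption 2 for every $x^*$. For Lipschitz losses, it also follows from the condition $f_t'(x;x^*-x)\le f_t(x^*)-f_t(x)$ of [13], imposed at all $x\in\mathcal X$. Indeed, that condition makes $f_t$ decrease along each segment toward $x^*$ wherever it exceeds $f_t(x^*)$. In stochastic optimization, our assumptions concern the individual samples; the mean $f$ need not be quasi-convex.

**Theorem 1** (full information). *Let $\Gamma=\min\{d^{1/4}\sqrt T,\,T^{2/3}\}$.*

*(a) There is a randomized algorithm with $\mathbb E R_T(x^*)\le800\,LD\,\Gamma$ whenever Assumptions 1 and 2 hold. If they hold almost surely in stochastic optimization, then $\mathbb E f(\hat x)-f(x^*)\le800\,LD\,\Gamma/T$.*

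*(b) Let $\mathcal X$ be the unit ball. For every stochastic optimization algorithm, there is a finitely supported distribution of 1-Lipschitz quasi-convex losses with $\mathbb E f(\hat x)-\inf_{\mathcal X}f\ge c\,\Gamma/T$, where $c>0$ is universal. Hence, by (1), every online algorithm has worst-case expected regret at least $c\,\Gamma$.*

Gradients vanish on the plateaus of a quasi-convex function, so first-order methods use normals instead [15, 19]. A *normal* of $f$ at $x$ is a unit vector $g$ such that $\langle g,y-x\rangle\le0$ whenever $f(y)<f(x)$. For continuous quasi-convex $f$, one exists by separation, and a non-zero gradient gives one after normalization. Under *first-order feedback*, the learner sees only $f_t(x_t)$ and a normal $g_t(x_t)$.

**Assumption 3.** *Each $f_t$ is quasi-convex and $L$-Lipschitz on all of $\mathcal H$, and $f_t(\mathcal X)\subset[0,LD]$. The adversary fixes in advance a normal $g_t(x)$ of $f_t$ at each $x$.*

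**Theorem 2** (first-order feedback). *Let $T\ge2$.*

*(a) Under Assumption 3, there is a randomized algorithm with $\mathbb E R_T(x^*)\le C\,LD\,T/\sqrt{\log T}$ for all $x^*\in\mathcal X$, where $C$ is universal.*

*(b) Let $\mathcal X$ be the unit ball, $L=1$ and $d\ge k:=\lceil8\log(2T)\rceil$. Every algorithm has expected regret at least $T/(8\sqrt k)$ on some instance satisfying Assumption 3.*

In the upper bounds, we rescale so that $L=D=1$. Each loss then varies by at most 1 over $\mathcal X$. Sections 2.1 and 3 apply in any normed space.

### 2.1 Regret decomposition

Fix $J\ge1$ and $\gamma_1,\dots,\gamma_J>0$ with $\gamma_{1:J}\le1/2$, and put $\gamma_0=0$. Define a probability vector $\theta$ by
$$\theta_j=\gamma_j+\gamma_{j+1}\quad(0\le j<J),\qquad\theta_J=\gamma_J+1-2\gamma_{1:J}.$$
The next lemma bounds the loss of the mixture $\theta$, together with its second-order terms, using only positive parts of the regret.

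**Lemma 1** (one-sided decomposition). *Let $f$ vary by at most 1 over $\mathcal X$, and let $x^*,x^0,\dots,x^J\in\mathcal X$. Put $h_j=\theta_{j:J}\,(f(x^j)-f(x^{j-1}))$ and $e_j=f(x^j)-f(x^*)$. Then*
$$\sum_{j=0}^J\theta_jf(x^j)=f(x^0)+h_{1:J},\tag{2}$$
$$f(x^0)+\sum_{j=1}^J(h_j+\gamma_jh_j^2)-f(x^*)\le e_J^++2\sum_{j=1}^J\gamma_j(e_{j-1}^++e_j^+).\tag{3}$$

*Proof.* Identity (2) is summation by parts. Next, $h_j^2\le|f(x^j)-f(x^{j-1})|\le|e_{j-1}|+|e_j|$. By (2) and the definition of $\theta$, the left side of (3) is therefore at most
$$(1-2\gamma_{1:J})\,e_J+\sum_{j=1}^J\gamma_j\big(e_{j-1}+e_j+|e_{j-1}|+|e_j|\big).$$
Now use $e+|e|=2e^+$. □

A *strategy* is a deterministic rule that maps $f_1,\dots,f_{t-1}$ to a point of $\mathcal X$ for each $t$.

**Definition 1** (one-sided cover). *An $(M,\eta)$-cover is a finite family of strategies $(x_t^\omega)$, $\omega\in\Omega$, together with a distribution $\mu$ of full support on $\Omega$, that has the following property. Whenever $f_1,\dots,f_T$ and $x^*$ satisfy Assumptions 1 and 2, there is a distribution $\pi$ on $\Omega$ with*
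$$\mathrm{KL}(\pi\|\mu)\le M,\qquad\mathbb E_{\omega\sim\pi}\sum_{t=1}^T\big(f_t(x_t^\omega)-f_t(x^*)\big)^+\le\eta T.$$

The distribution $\pi$ may depend on all the losses and on $x^*$. It is used only in the analysis.

## 3 The algorithms: RAND-MD and CHAIN-MD

RAND-MD builds one-sided covers, and is the only component that uses the geometry and the shape of the losses. CHAIN-MD aggregates covers, and uses only the bounded range of the losses.

### 3.1 RAND-MD: Mirror Descent with random step sizes

**Assumption 4.** *The regularizer $r$ is convex on $\mathcal X$ and differentiable at the points of a set $\mathcal X^\circ\subset\mathcal X$. For some $q\ge2$, we have $\mathcal B_r(y,x)\ge\|y-x\|^q/q$ for all $y\in\mathcal X$ and $x\in\mathcal X^\circ$. For every $x\in\mathcal X^\circ$ and every continuous linear functional $g$, the function $\langle g,\cdot\rangle+\mathcal B_r(\cdot,x)$ has a minimizer over $\mathcal X$ that lies in $\mathcal X^\circ$.*

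In a Hilbert space, this holds with $r=\frac12\|\cdot\|^2$, $q=2$ and $\mathcal X^\circ=\mathcal X$.

**Lemma 2** (cuts). *Let $f$ be 1-Lipschitz on $\mathcal X$, $x\in\mathcal X$ and $u>0$. There is a functional $g=g(f,x,u)$ with $\|g\|_*\le1$ such that $\langle g,x-x^*\rangle\ge u$ for every $x^*$ that satisfies Assumption 2 for $f$ and has $f(x^*)\le f(x)-u$.*

*Proof.* Let $C=\{y\in\mathcal X:f(y)\le f(x)-u\}$. Let $K$ be the set of $z\in C$ such that $[z,y]\subset C$ for all $y\in C$. Every $x^*$ in the statement belongs to $K$.

The set $K$ is convex. Indeed, if $z_1,z_2\in K$ and $y\in C$, then $C$ contains $[z_2,y]$. It therefore contains every segment from $z_1$ to a point of $[z_2,y]$, and hence the whole triangle.

Since $f$ is 1-Lipschitz, $K$ is disjoint from the open ball of radius $u$ around $x$. Take $g$ to be a norm-one functional separating the two, or $g=0$ if $K$ is empty. □

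RAND-MD has three parameters: an accuracy $\eta$ with $1/\eta\in\mathbb N$, a rate $\beta\in(0,1/2]$, and a finitely supported distribution $\nu$ on $\mathcal X^\circ$. It draws $x_1\sim\nu$ and, independently, i.i.d. integers $I_1,\dots,I_T\in\{0,1,\dots,1/\eta\}$. Here $\mathbb P(I_t=i)=\beta2^{-i}$ for $i\ge1$, so $\mathbb P(I_t=0)\ge1-\beta$.

If $I_t=0$, the algorithm sets $x_{t+1}=x_t$. Otherwise, with $u=I_t\eta$, it sets
$$x_{t+1}\in\operatorname*{argmin}_{x\in\mathcal X}\ u^{q-1}\langle g(f_t,x_t,u),x\rangle+\mathcal B_r(x,x_t).\tag{4}$$
Each outcome $\omega=(x_1,I_1,\dots,I_T)$ defines a strategy. Let $\mu$ be the law of $\omega$.

**Theorem 3** (RAND-MD is a cover). *Let Assumption 4 hold and put $\lambda=2q/\eta^q$. Suppose that $0<M\le T/2$ and*
$$\mathbb E_{x_1\sim\nu}\exp\big(-\lambda\mathcal B_r(x^*,x_1)\big)\ge e^{-M}\quad\text{for all }x^*\in\mathcal X.\tag{5}$$
*Then RAND-MD with $\beta=M/T$ is a $(4M,4\eta)$-cover.*

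*Proof.* Fix the losses and $x^*$, and put
$$z_t=(f_t(x_t)-f_t(x^*))^+\in[0,1],\qquad\Phi_t=\exp\big(-\lambda\mathcal B_r(x^*,x_t)\big).$$
Suppose that step (4) is taken with $u\le z_t$. The optimality condition of (4) gives the one-step forward-regret inequality of MD (cf. [13, Theorem 1]). Combining it with Lemma 2,
$$\begin{aligned}\mathcal B_r(x^*,x_t)-\mathcal B_r(x^*,x_{t+1})&\ge u^{q-1}\langle g,x_{t+1}-x^*\rangle+\mathcal B_r(x_{t+1},x_t)\\&\ge u^q+\min_{s\ge0}\big(s^q/q-u^{q-1}s\big)=u^q/q.\end{aligned}$$

Let $i=\lfloor z_t/\eta\rfloor$, and let $\mathbb E_t$ denote the expectation over $I_t$ given the past. If $i\ge1$, keeping only the outcomes $I_t=0$ and $I_t=i$ gives
$$\frac{\mathbb E_t\Phi_{t+1}}{\Phi_t}\ge1-\beta+\beta2^{-i}e^{2i^q}\ge1-\beta+\beta e^i\ge e^{\beta i},$$
where the last step is Jensen's inequality. If $i=0$, the ratio is at least $1-\beta\ge e^{-2\beta}$. In both cases it is at least $\exp(\beta z_t/\eta-3\beta)$.

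Hence $\Phi_t\exp\big(3\beta(t-1)-\beta z_{1:t-1}/\eta\big)$ is a submartingale. Since $\Phi_{T+1}\le1$,
$$Z:=\mathbb E_\mu\exp(-\beta z_{1:T}/\eta)\ge e^{-3\beta T}\,\mathbb E\Phi_1\ge e^{-4M}.$$
Define $\pi(\omega)=\mu(\omega)\exp(-\beta z_{1:T}(\omega)/\eta)/Z$. Then
$$\mathrm{KL}(\pi\|\mu)+\frac\beta\eta\,\mathbb E_\pi z_{1:T}=-\log Z\le4M.$$
Both terms on the left are non-negative and $\beta=M/T$, so the claim follows. □

### 3.2 CHAIN-MD: aggregation across scales

Suppose that $(\Omega_j,\mu_j)$ is an $(M_j,\eta_j)$-cover for $j=1,\dots,J$. For $\omega\in\Omega_1\times\dots\times\Omega_J$, let $x_t^j(\omega)$ be the point chosen by strategy $\omega_j$. Let $x_t^0$ be a fixed point of $\mathcal X$, and put $\eta_0=1$.

For a distribution $P$ on the product, let $P^{\le j}$ be the law of $(\omega_1,\dots,\omega_j)$, and define
$$\Delta(P,Q)=\sum_{j=1}^J\frac1{\gamma_j}\mathrm{KL}\big(P^{\le j}\,\|\,Q^{\le j}\big).$$
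This is the Bregman divergence of a weighted sum of the negative entropies of these marginals.

CHAIN-MD starts from $P_1=\mu_1\otimes\dots\otimes\mu_J$. In round $t$, it draws $\omega\sim P_t$ and $j\sim\theta$ independently, and plays $x_t^j(\omega)$. After seeing $f_t$, it forms the quantities $h_{t,j}(\omega)$ of Lemma 1 for $f_t$ and the points $x_t^0,x_t^1(\omega),\dots,x_t^J(\omega)$. It then updates
$$s_t=f_t(x_t^0)+\sum_{j=1}^J\big(h_{t,j}+\gamma_jh_{t,j}^2\big),\qquad P_{t+1}=\operatorname*{argmin}_P\ \mathbb E_Ps_t+\Delta(P,P_t).$$

**Theorem 4** (one-sided chaining). *Under Assumptions 1 and 2, CHAIN-MD satisfies*
$$\mathbb E R_T(x^*)\le\eta_JT+\sum_{j=1}^J\Big(\frac{M_{1:j}}{\gamma_j}+2\gamma_j(\eta_{j-1}+\eta_j)T\Big).$$

*Proof.* The term $j=J$ of $\Delta$ is a multiple of the full KL divergence, so each $P_t$ has full support. The optimality condition of the update then gives, for any distribution $\pi$,
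$$\mathbb E_{P_{t+1}}s_t+\Delta(P_{t+1},P_t)\le\mathbb E_\pi s_t+\Delta(\pi,P_t)-\Delta(\pi,P_{t+1}).\tag{6}$$

Fix $j$, and write $h=h_{t,j}$ and $\gamma=\gamma_j$. The function $h$ depends only on $(\omega_1,\dots,\omega_j)$, and $|\gamma h|\le1/2$. The variational formula for KL and the inequality $e^{-a-a^2}\le1-a$ for $|a|\le1/2$ give
$$\mathbb E_{P_{t+1}}[-\gamma h-\gamma^2h^2]-\mathrm{KL}\big(P_{t+1}^{\le j}\|P_t^{\le j}\big)\le\log\mathbb E_{P_t}e^{-\gamma h-\gamma^2h^2}\le-\gamma\,\mathbb E_{P_t}h.$$
Divide by $\gamma_j$, sum over $j$, and use (2). This shows that $\mathbb Ef_t(x_t)$ is at most the left side of (6). Summing over $t$,
$$\sum_{t=1}^T\mathbb Ef_t(x_t)\le\sum_{t=1}^T\mathbb E_\pi s_t+\Delta(\pi,P_1).$$

Choose $\pi=\pi_1\otimes\dots\otimes\pi_J$, with $\pi_j$ given by Definition 1. Then $\Delta(\pi,P_1)\le\sum_jM_{1:j}/\gamma_j$. Moreover, by (3),
$$\sum_{t=1}^T\big(\mathbb E_\pi s_t-f_t(x^*)\big)\le\eta_JT+2\sum_{j=1}^J\gamma_j(\eta_{j-1}+\eta_j)T.\qquad\square$$

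**Corollary 1** (tuning). *Let $M_1>0$ and $M_{j+1}\ge\sqrt2M_j$ for all $j\ge1$. Suppose that a $(4M_j,4\cdot2^{-j})$-cover exists whenever $M_j\le T/2$. Let $J\ge0$ be the number of indices with $2^jM_j\le T/25$. Then there is an algorithm that, under Assumptions 1 and 2, has*
$$\mathbb E R_T(x^*)\le40\sum_{j=1}^{J+1}S_j,\qquad S_j:=\sqrt{2^{-j}M_jT}.$$

*Proof.* By the choice of $J$, we have $2^{-J-1}T<5S_{J+1}$. If $J=0$, any algorithm has regret at most $T<10S_1$.

Otherwise, run CHAIN-MD with $\gamma_j=\sqrt{2^jM_j/T}$. These rates grow by a factor of at least $2^{3/4}$ and $\gamma_J\le1/5$, so $\gamma_{1:J}\le1/2$. Also, $M_{1:j}\le3.5M_j$ and $M_j/\gamma_j=\gamma_j2^{-j}T=S_j$. Theorem 4 therefore bounds the regret by $4\cdot2^{-J}T+(14+24)S_{1:J}\le40S_{1:J+1}$. □

## 4 Applications

**Hilbert spaces (proof of Theorem 1(a)):** Take $r=\frac12\|\cdot\|^2$, so that $\lambda\mathcal B_r(x^*,x_1)=2\|x^*-x_1\|^2/\eta^2$. With any fixed $x_1$, condition (5) holds for $M=4/\eta^2$.

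Apply Theorem 3 and Corollary 1 with $M_j=4^{j+1}$. Then $2^J\le T^{1/3}$ and $S_j=2\cdot2^{j/2}\sqrt T$. Hence $S_{1:J+1}\le10\,T^{2/3}$, and the regret is at most $400\,T^{2/3}$.

Now let $d<\infty$. If $\varrho:=\eta\sqrt d<1$, take $\nu$ uniform on a $\varrho$-net of $\mathcal X$ with at most $(3/\varrho)^d$ points. The left side of (5) is then at least $(\varrho/3)^de^{-2d}$, and $d(2+\log(3/\varrho))\le4d\varrho^{-1/2}$. We may therefore use
$$M_j=4\min\{4^j,\ d^{3/4}2^{j/2}\},\qquad S_j=2\sqrt T\min\{2^{j/2},\ d^{3/8}2^{-j/4}\}.$$
Splitting the sum at $2^j=\sqrt d$ gives two geometric series:
$$\sum_{j\ge1}S_j\le2d^{1/4}\sqrt T\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-1/4}}\Big)\le20\,d^{1/4}\sqrt T.$$
The regret is at most $800\,d^{1/4}\sqrt T$. Using the better of the two tunings proves the online claim, and (1) gives the stochastic one. □

**Other geometries:** Changing the regularizer affects only condition (5).

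**Corollary 2.** *Let $\mathcal X$ be a convex set of diameter at most $D$ in a normed space. Let Assumption 4 hold, and suppose that $\sup_{x\in\mathcal X}\mathcal B_r(x,x_1)\le\kappa D^q/q$ for some $x_1\in\mathcal X^\circ$ and $\kappa\ge1$. There is a full-information algorithm that, under Assumptions 1 and 2, has*
$$\mathbb E R_T(x^*)\le C_q\,LD\,\kappa^{1/(q+1)}T^{q/(q+1)},$$
*where $C_q$ depends only on $q$. On the unit ball of $\ell_q$, $2\le q<\infty$, the minimax regret for 1-Lipschitz quasi-convex losses is $\Theta_q(T^{q/(q+1)})$.*

*Proof.* Rescale so that $L=D=1$. The bound is trivial if $T<\kappa$. Otherwise, apply Theorem 3 and Corollary 1 with $M_j=2\kappa2^{jq}$. Then $2^J\le(T/\kappa)^{1/(q+1)}$ and $S_j=\sqrt{2\kappa T}\,2^{j(q-1)/2}$. Summing this geometric series gives the bound.

On the ball of $\ell_q$, a constant multiple of $\|\cdot\|_q^q$ satisfies Assumption 4, by Clarkson's inequality (see [21]) and weak compactness. The lower bound follows from Theorem 5 below and (1). □

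For convex losses, the rate in $\ell_q$ is $T^{(q-1)/q}$ [21]. The number of rounds needed for average regret $\epsilon$ thus rises from $\epsilon^{-q}$ to $\epsilon^{-(q+1)}$. On the simplex with the $\ell_1$ norm, the entropy regularizer gives regret $O(LT^{2/3}\log^{1/3}d)$.

**First-order feedback (proof of Theorem 2(a)):** We use the standard property of normals [19]: if $g$ is a normal of $f_t$ at $x$ and $f_t(x)>f_t(x^*)$, then
$$\langle g,x-x^*\rangle\ge f_t(x)-f_t(x^*).\tag{7}$$
To see this, apply the definition of a normal to $y=x^*+sg$, where $0\le s<f_t(x)-f_t(x^*)$.

We may assume $T\ge4$. Put $K=\lfloor\frac12\log_2T\rfloor$ and $\alpha=K^{-1/2}$. Split the rounds into $K$ blocks of length $n=\lfloor T/K\rfloor$; the leftover rounds cost at most $K$. In block $b$, the learner has a list of $2^{b-1}\le n$ points, starting from one arbitrary point. It proceeds as follows.

1. Assign distinct rounds of the block to the listed points, uniformly at random.
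2. In the round assigned to $z$, play $z$ and observe a normal $g$. Put both $z$ and the projection of $z-\alpha g$ onto $\mathcal X$ in the next list.
3. In the other rounds, run a fresh copy of EXP3 on the current list.

For the analysis, we follow one point $z_b$ from each list. Let $\tau_b$ be the round assigned to $z_b$. Take $z_{b+1}$ to be the moved copy of $z_b$ if $f_{\tau_b}(z_b)>f_{\tau_b}(x^*)$, and the unmoved copy otherwise. In either case, using (7),
$$\|z_{b+1}-x^*\|^2\le\|z_b-x^*\|^2-2\alpha\big(f_{\tau_b}(z_b)-f_{\tau_b}(x^*)\big)^++\alpha^2.$$
Given the earlier blocks, $\tau_b$ is uniform in block $b$. Telescoping therefore gives
$$\mathbb E\sum_{b=1}^K\ \sum_{t\in\text{block }b}\big(f_t(z_b)-f_t(x^*)\big)\le n\Big(\frac1{2\alpha}+\frac{K\alpha}2\Big)\le\frac T{\sqrt K}.$$

With $N$ arms and losses in $[0,1]$, EXP3 has expected regret at most $\sqrt{2nN\log N}$ over at most $n$ rounds [17, Theorem 11.2]. Apply this against $z_b$, conditionally on the earlier blocks and on the assignment. The assigned rounds cost at most $2^K\le\sqrt T$ per block. In total,
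$$\mathbb E R_T(x^*)\le\frac T{\sqrt K}+K\big(\sqrt2\,T^{3/4}+\sqrt T+1\big)=O\big(T/\sqrt{\log T}\big).\qquad\square$$

## 5 Lower bounds

Both constructions use the following losses. Given a scale $\varepsilon>0$, a non-empty finite set $S$ of coordinates and a pattern $s\in\{\pm1\}^S$, define
$$W_{S,s}(x)=\min\Big\{\varepsilon,\ \max_{i\in S}|x_i-\varepsilon s_i|\Big\}.$$
This function is quasi-convex and 1-Lipschitz in every $\ell_q$ norm. It equals $\varepsilon$ unless $\operatorname{sign}(x_i)=s_i$ for all $i\in S$. In a Hilbert space, coordinates refer to a fixed orthonormal family.

### 5.1 Full information

We use one group of losses to force the learner into one of exponentially many distant clusters. A second group penalizes clusters at random, and one hidden cluster is penalized less often than the rest.

The clusters come from parity checks. A vector $\sigma\in\{\pm1\}^k$ *violates* a set $S\subset\{1,\dots,k\}$ if $\prod_{i\in S}\sigma_i=-1$. Fix $\delta=1/100$, $\delta_0=\delta^2/16$ and an odd integer $w\ge1/\delta_0$. We make no attempt to optimize the resulting constant, which is very small.

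**Lemma 3** (clusters). *For every even $k=2m$, there are non-empty sets $S_1,\dots,S_m$ of size at most $w$, and sets $V_0\subset V\subset\{\pm1\}^k$, such that:*

1. *$|V_0|\ge e^{k/4}$, and the elements of $V_0$ violate no $S_l$;*
2. *distinct elements of $V$ are at Hamming distance greater than $\delta k$;*
3. *every $\sigma$ that violates at most $m/16$ of the $S_l$ is within Hamming distance $\delta_0k$ of some $v(\sigma)\in V$.*

*Proof.* For each $l$, draw $w$ independent uniform indices, and let $S_l$ consist of those drawn an odd number of times. This set is non-empty because $w$ is odd.

Consider a vector with a fraction $p\in[\delta_0,\delta]$ of negative entries. It violates each $S_l$ independently with probability
$$\frac{1-(1-2p)^w}2\ge\frac{1-e^{-2}}2>\frac38.$$
By Hoeffding's inequality, it violates at most $m/8$ sets with probability at most $e^{-k/16}$. A Hamming ball of radius $\delta k$ has at most $(e/\delta)^{\delta k}<e^{k/16}$ elements. By a union bound, we can fix the sets so that every such vector violates more than $m/8$ of them.

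Let $G$ be the set of vectors that violate at most $m/16$ sets. The coordinatewise product of two elements of $G$ violates at most $m/8$ sets. Hence no two elements of $G$ have Hamming distance in $[\delta_0k,\delta k]$.

At least $2^{k/2}$ vectors violate no set, since the checks are $k/2$ homogeneous linear equations over $\mathbb F_2$. Let $V_0$ be a maximal subset of these vectors with pairwise distances above $\delta k$. Then $|V_0|\ge2^{k/2}e^{-k/16}\ge e^{k/4}$.

Extend $V_0$ to a maximal subset $V$ of $G$ with the same separation. Every $\sigma\in G$ is within distance $\delta k$ of an element of $V$, and therefore within distance $\delta_0k$ of it. □

The case $q=2$ of the next result is Theorem 1(b).

**Theorem 5.** *Let $\mathcal X$ be the unit ball of $\ell_q^d$, where $2\le q<\infty$ and $d\le\infty$, or of a $d$-dimensional Hilbert space if $q=2$. Put $\bar k=\min\{d,T^{q/(q+1)}\}$. For every stochastic optimization algorithm, there is a finitely supported distribution of 1-Lipschitz quasi-convex losses with*
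$$\mathbb Ef(\hat x)-\inf_{\mathcal X}f\ge c\sqrt{\bar k^{1-1/q}/T},$$
*where $c>0$ is universal.*

*Proof.* If $\bar k<12$, a bound of order $T^{-1/2}$ suffices. Use the losses $x\mapsto\xi x_1$, where $\xi\in\{\pm1\}$ has mean $\pm1/(4\sqrt T)$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. Under one of them, $\hat x_1$ therefore fails to have the optimal sign with probability at least $1/4$. The expected excess risk is then at least $1/(16\sqrt T)$.

Otherwise, let $k\ge12$ be the largest even integer not exceeding $\bar k$, and apply Lemma 3. Put
$$\varepsilon=k^{-1/q},\qquad\rho=2^{-w-3}\varepsilon,\qquad a=\min\Big\{1,\sqrt{k/(16T\rho)}\Big\}.$$
For $x\in\mathcal X$, write $y=(x_1,\dots,x_k)/\varepsilon$ and $\sigma=\operatorname{sign}(y)$. Since $q\ge2$, we have $\frac1k\sum_iy_i^2\le1$.

*The distribution.* Fix a hidden $v^*\in V_0$ and let $x^*=\varepsilon v^*\in\mathcal X$, with all other coordinates zero. A sample has one of three types, each with probability $1/3$.

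- **Type A** is $W_{\{i\},s}$, with $i\le k$ and $s\in\{\pm1\}$ uniform.
- **Type B** is $W_{S_l,s}$, with $l\le m$ uniform and $s$ uniform among the $2^{|S_l|-1}$ patterns whose product is 1.
- **Type C** is
$$x\mapsto\min\Big\{\delta,\ \max_{v\in U}\big(\langle y,v\rangle/k-1+2\delta\big)^+\Big\},$$
where an empty maximum is 0. The random set $U$ contains each $v\in V$ independently, with probability $\rho$ for $v\ne v^*$ and probability $\rho(1-a)$ for $v=v^*$.

A type C loss is a clipped convex function, so it is quasi-convex. It is 1-Lipschitz because $x\mapsto\langle y,v\rangle/k$ has dual norm $k^{1-1/q}/(k\varepsilon)=1$.

*Small excess risk identifies $v^*$.* Let $E_A,E_B,E_C$ be the differences between the mean loss at $x$ and at $x^*$ for the three types. Thus $f(x)-f(x^*)=(E_A+E_B+E_C)/3$.

Put $\psi=\frac1k\sum_i\min\{1,\big||y_i|-1\big|\}$, and let $\phi$ be the fraction of the sets $S_l$ that $\sigma$ violates. For each $S$, only the pattern $\sigma|_S$ can make $W_{S,s}(x)$ smaller than $\varepsilon$. At $x^*$, one of the allowed patterns gives the value 0. Consequently,
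$$E_A=\varepsilon\psi/2\ge0,\qquad E_B\ge2^{1-w}\varepsilon\phi\ge0.$$
By property 2 of Lemma 3, $\langle v^*,v\rangle/k<1-2\delta$ for $v\ne v^*$. The mean type C loss at $x^*$ is therefore $\delta\rho(1-a)$, and in particular $E_C\ge-\delta\rho$.

If $\psi>\delta/2$ or $\phi>1/16$, then $E_A+E_B\ge\rho$. In this case
$$f(x)-f(x^*)\ge(1-\delta)\rho/3\ge\delta\rho a/3.$$
Otherwise $v(\sigma)$ is defined, and the Cauchy–Schwarz inequality gives
$$\frac{\langle y,v(\sigma)\rangle}k\ge\frac1k\sum_i|y_i|-2\sqrt{\delta_0}\ge1-\psi-\frac\delta2\ge1-\delta.$$
The type C loss at $x$ then equals $\delta$ whenever $v(\sigma)\in U$. If $v(\sigma)\ne v^*$, it follows that $E_C\ge\delta\rho a$.

We conclude that $f(x)\ge\inf_{\mathcal X}f+\delta\rho a/3$ unless $v(\sigma)$ is defined and equals $v^*$. The map $x\mapsto v(\sigma)$ does not depend on $v^*$.

*The sample does not identify $v^*$.* Draw $v^*$ uniformly from $V_0$. The KL divergence of the law of one sample from its law with $a=0$ is at most $\frac13\rho a^2/(1-\rho)\le\rho a^2$. The latter law does not depend on $v^*$, so the mutual information between $v^*$ and the whole sample is at most $T\rho a^2\le k/16$.

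By Fano's inequality, every estimator of $v^*$ fails with probability at least
$$1-\frac{k/16+\log2}{k/4}\ge\frac12.$$
For some $v^*$, the expected excess risk is therefore at least
$$\frac{\delta\rho a}6=\frac\delta6\min\Big\{\rho,\sqrt{\frac{\rho k}{16T}}\Big\}\ge c'\min\Big\{k^{-1/q},\sqrt{\frac{k^{1-1/q}}T}\Big\},$$
where $c'>0$ is universal. The second term attains the minimum because $k^{1+1/q}\le T$. Since $k\ge\bar k/2$, the theorem follows. □

### 5.2 First-order feedback

*Proof of Theorem 2(b).* Let $\varepsilon=k^{-1/2}$, draw $v\in\{\pm1\}^k$ uniformly, and put $x^*=\varepsilon v$. Independently in each round, let $f_t$ be $W:=W_{\{1,\dots,k\},v}$ with probability $1/4$, and the constant $\varepsilon$ otherwise.

For a point $x$, let $\sigma$ be the sign pattern of its first $k$ coordinates and let $I=\{i:\sigma_i\ne v_i\}$. Call $x$ *far* if $|I|\ge k/4$. At a far point, both possible losses equal $\varepsilon$.

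Write $\mathbf e_i$ for the $i$-th coordinate vector. If $i\in I$, then $\sigma_i\mathbf e_i$ is a normal of $W$ at $x$, because $W(y)<\varepsilon$ implies $\sigma_iy_i<0\le\sigma_ix_i$. Every unit vector is a normal of a constant function.

In each round and for each far sign pattern, the adversary draws an index $i$ in advance and uses the normal $\sigma_i\mathbf e_i$. If $f_t=W$, the index is uniform on $I$. If $f_t$ is constant, index $i$ has probability
$$\frac43\Big(\frac1k-\frac{\mathbf 1\{i\in I\}}{4|I|}\Big)\ge0.$$
Averaged over $f_t$, the index is uniform on $\{1,\dots,k\}$. At points that are not far, the adversary uses any fixed normal.

Consider a reference run in which the feedback is always $(\varepsilon,\sigma_i\mathbf e_i)$, with a fresh uniform index $i$. The true run can be coupled to agree with it up to and including the first point that is not far.

The points of the reference run are independent of $v$. By Hoeffding's inequality, all of them are far with probability at least $1-Te^{-k/8}\ge1/2$. The same therefore holds for the true run. Since $f_t$ is independent of $x_t$ given $v$,
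$$\mathbb E\big[f_t(x_t)-f_t(x^*)\big]=\tfrac14\mathbb EW(x_t)\ge\varepsilon/8.$$
Sum over $t$, and fix a realization of the adversary's choices that attains at least the average. □

This proof uses the adversary's freedom to return any valid normal on a plateau.

**Randomization and running time:** Randomization is needed for sublinear regret even on $[-1,1]$. Against a deterministic learner, choose whichever of $\min\{x,0\}$ and $\min\{-x,0\}$ vanishes at $x_t$. One of the two endpoints then has total loss at most $-T/2$.

Moreover, no polynomial-time algorithm has regret $\mathrm{poly}(d)\,T^{1-b}$ for a fixed $b>0$, unless NP = RP. Given a satisfiable 3-CNF formula with $m$ clauses, draw $W_{S,s}$ for a uniform clause and a uniform choice among its seven satisfying patterns. As for type B above, any point with excess risk below $\varepsilon/(7m)$ has a satisfying sign pattern. By (1) and Markov's inequality, such an algorithm would find one in polynomial time with probability at least $1/2$.

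## 6 Conclusion and future work

We obtained the full-information minimax rates of online and stochastic optimization with Lipschitz quasi-convex losses on Hilbert balls of every dimension. We also obtained the first-order minimax regret when the dimension is at least logarithmic in the horizon.

Two questions remain. Our full-information algorithm inspects each loss at exponentially many points, and we do not know whether polynomially many values and normals per round suffice for dimension-free regret $T^{1-\Omega(1)}$. In addition, Theorem 4 uses the shape of the losses only through their one-sided covers, so it may determine the rates of other classes for which two-sided covers are too large.
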